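# The minimal event rate for stabilizing integrator chains with nonlinear dynamic uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often the inputs of an uncertain nonlinear system must be updated when its initial state has size $R$. The plants are integrator chains with measured states, coupled through unmeasured input-to-state stable dynamics of which only the nonlinear gains are known. If some deterministic controller, with any hold, keeps the signals and the event rate bounded uniformly over these plants, then a finite system of inequalities has a log-convex solution. For convex or polynomial gains, the same inequalities suffice for stabilization by linear periodic control, up to constants that depend only on the chain length. For polynomial gains that meet a feasibility condition, including all lower-triangular ones, the minimal rate has exact order $R^\kappa$, where $\kappa$ is the value of a linear program. One static event-triggered controller is then globally stabilizing and attains this order for all $R$ at once. Lower-triangular systems of order $n$ and degree $p$ have the worst-case exponent $\kappa=(p-1)p^{n-1}$.

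## 1 Introduction

A digital controller can update its actuators only at a limited rate. For a nonlinear plant, the rate that is needed usually grows with the initial state. Event-triggered control copes with this by letting the measured signals decide when to update [2], and it can stabilize a plant globally even when part of the state is hidden [3].

Zhu, Chen, Hill and Du [1] introduced a trigger that uses only the elapsed time and the supremum norm of the actuation error. They applied it to lower-triangular systems whose hidden dynamics are input-to-state stable (ISS). Their sampling intervals tend to a constant, but the guaranteed shortest interval shrinks as the initial state grows. This leaves open how much of the shrinking is caused by the design and how much is forced by the plant.

Bounds on the allowable sampling period [4,5] and scaling laws for inter-event times [6] concern a given feedback. Global periodic designs for triangular systems assume linear growth [7]. Limits valid for all controllers are known for first-order Lipschitz plants [8] and for the bit rate of linear plants [9], and average sampling intervals can be optimized for a given linear loop [10]. Converse small-gain theorems [11,12] show that a given interconnection can be destabilized, but not which gains a sampled controller can assign. We know of no matching upper and lower rate bounds for higher-order uncertain plants with superlinear growth.

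This paper makes three contributions. First, we prove a necessary condition that applies to every deterministic controller and every hold (Theorem 2.1). It covers networks of integrator chains with arbitrary monotone gains, when the bounds on the signals and the event count are uniform over the plants with those gains. The main observation is that the worst-case supremum norms along a chain are almost log-convex, whatever the controller does.

Second, we give a design that matches this condition (Theorem 2.2). For convex gains of arbitrary growth, it determines the minimal rate up to constant factors in the gains, the radius and the rate (Corollary 2.1). For polynomial gains satisfying a feasibility condition, a linear program gives the exact growth exponent (Theorem 2.3). The trigger of [1], combined with the new feedback, attains this exponent globally.

Third, we treat lower-triangular gains that are sums of functions of one variable. For zero-order holds, the bound on the shortest interval then holds for a single plant with time-varying parameters and no hidden state (Theorem 3.1).

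Several ingredients are borrowed. The lower bound uses Landau's inequality [13], and is a nonlinear relative of the necessity results of $\ell_\infty$ robust control [14]. Ordered time scales along a chain appear as cascading upper diagonal dominance in [15], where coupled Lyapunov inequalities close to Lemma 2.1 are solved, and as homogeneity with monotone degrees in [16]. The design also uses implicit Lyapunov functions [17], flattened Lyapunov functions [18], and the paths of small-gain theory [19].

**Notation.** The maximum norm is $\|\cdot\|$, and vector inequalities are componentwise. For a scalar signal, $\|v\|_I=\sup_{t\in I}|v(t)|$. For a vector signal, $[x]_I$ is the vector with entries $\|x_j\|_I$. For a scalar $b$, the vector $b\vee X$ has entries $\max\{b,X_j\}$, and $b_+=\max\{b,0\}$. We write $A\asymp B$ if $A/B$ lies between positive constants independent of $R$. Piecewise continuous signals are right-continuous, with finitely many jumps on bounded intervals.

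## 2 Main results

### 2.1 Problem Formulation

Divide the indices $1,\dots,N$ into blocks of consecutive integers, called *chains*, each with between $2$ and $n+1$ elements. Let $\mathcal U$ be the set of last indices of the chains and $\mathcal S$ the set of all other indices. An index $i$ is *interior* if $i-1,i\in\mathcal S$. Consider
$$
\dot z=q(z,x,w),\qquad \dot x_i=x_{i+1}+d_i,\qquad d_i=f_i(z,x,w),\qquad i\in\mathcal S. \tag{1}
$$
The $x_i$, $i\in\mathcal S$, are measured states, and the $x_u$, $u\in\mathcal U$, are inputs. The hidden state $z$ has any finite dimension and may be absent. The functions $q,f_i$ are continuous, and $w$ is a measurable signal with values in a compact set. Solutions are understood in the sense of Carathéodory.

A *gain* is a family $\Phi=(\Phi_i)_{i\in\mathcal S}$ of continuous functions $\Phi_i:[0,\infty)^N\to[0,\infty)$ that are nondecreasing in every argument and vanish at zero.

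**Assumption 2.1.** The $z$-subsystem is ISS with input $x$, uniformly in $w$. There is $\beta\in\mathcal{KL}$ such that, for all piecewise continuous $x$, all $w$ and all $t\ge t_0\ge0$,
$$
|d_i(t)|\le\max\{b,\ \Phi_i(b\vee[x]_{[t_0,t]})\},\qquad b=\beta(\|z(t_0)\|,t-t_0). \tag{2}
$$

Let $\mathcal P(\Phi)$ be the class of plants satisfying this assumption, each with its own $\beta$. The *size* of an initial state is the largest of $\beta(\|z(0)\|,0)$ and $|x_i(0)|$, $i\in\mathcal S$. As in [1], the designer knows the gains but not the decay rate of the hidden dynamics.

**Definition 2.1.** Given the initial measured state, a *controller* assigns to each locally bounded measurable signal $d$ and each channel $u\in\mathcal U$ a piecewise continuous input $x_u$ and a locally finite set of event times containing $0$. Whenever $d=d'$ almost everywhere on $[0,t]$, we require:

- (C1) the inputs and events for $d$ and $d'$ agree on $[0,t)$;
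- (C2) if neither signal causes an event of channel $u$ in $[t,t')$, the two inputs $x_u$ agree on $[0,t')$.

Thus the controller is causal, and new information reaches an actuator only at its events. It may be centralized, dynamic or adaptive, and it may even observe $d$. Between events the actuator may play any waveform.

**Definition 2.2.** Let $R>0$ and $\nu\in[1,\infty)^{\mathcal U}$. The pair $(R,\nu)$ is *achievable* for $\Phi$ if there are a controller and a constant $M$ such that
$$
\|x(t)\|\le M,\qquad \#\{\text{events of channel }u\text{ in }[0,t]\}\le M+\nu_ut \tag{3}
$$
for all $t\ge0$ and $u\in\mathcal U$, along every solution of every plant in $\mathcal P(\Phi)$ with initial size at most $R$. The *minimal event rate* $\nu^*(\Phi,R)$ is the infimum of $\max_u\nu_u$ over achievable pairs.

Convergence is not required, and both the controller and the burst allowance $M$ may depend on $R$. Nothing is lost by asking a controller to be defined for all $d$, since it can be shut down after violating (3).

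**Definition 2.3.** A *profile* is a positive vector $X\in\mathbb R^N$ with $X_i^2\le X_{i-1}X_{i+1}$ at every interior index. It *certifies* $(\Phi,R,\nu)$ if
$$
X_j\ge R\ \ (1\le j\le N),\qquad \Phi_i(X)\le X_{i+1}\ \ (i\in\mathcal S),\qquad X_u\le\nu_uX_{u-1}\ \ (u\in\mathcal U). \tag{4}
$$
Let $\Gamma(\Phi,R)$ be the infimum of $\max_u\nu_u$ over all $\nu\in[1,\infty)^{\mathcal U}$ for which such a profile exists.

An empty infimum is $\infty$. One may read $X_j$ as the amplitude of $x_j$ and $X_{i+1}/X_i$ as its frequency. In a profile, the frequencies do not decrease toward the input.

### 2.2 A Lower Bound for All Controllers

**Theorem 2.1.** There is a constant $C$, depending only on $n$, with the following property. If $(R,\nu)$ is achievable for a gain $\Phi$, then some profile certifies $(\Phi/C,R/C,C\nu)$.

**Proof:** Fix a controller satisfying (3), and take $x_i(0)=R$ for $i\in\mathcal S$. Each signal $d$ then determines $x$. There are four steps.

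(1) *Signals that a plant can generate.* Put $P(t)=R\vee[x]_{[0,t)}$ for $t>0$ and $P(t)=(R,\dots,R)$ for $t\le0$. Call $d$ *legal* if
$$|d_i(t)|\le\Phi_i(P(t-1)/2)\qquad\text{for all }t\ge0,\ i\in\mathcal S.$$
We claim that (3) holds for every legal signal. For $\epsilon>0$, consider the peak detector
$$
\dot z_j=-\epsilon z_j+\epsilon^{-1}(|x_j|-z_j)_+,\qquad d_i=w_i\Phi_i(|z_1|,\dots,|z_N|),\qquad |w_i|\le1.
$$
It satisfies $|z_j(t)|\le\max\{|z_j(t_0)|e^{-\epsilon(t-t_0)},\|x_j\|_{[t_0,t]}\}$. It therefore defines a plant in $\mathcal P(\Phi)$ with $\beta(s,t)=se^{-\epsilon t}$. With $z_j(0)=R$, the initial size is $R$.

Fix a legal $d$, its response $x$, and $T>0$. Drive the detector with this $x$. By piecewise continuity there is $\delta\in(0,1)$ such that every $s\in[0,T]$ lies in an interval of length $\delta$ on which $|x_j|\ge|x_j(s)|-R/8$. Use $\dot z_j\ge-\epsilon z_j+\epsilon^{-1}(|x_j|-z_j)$ on that interval and $\dot z_j\ge-\epsilon z_j$ elsewhere. If $|x_j(s)|\ge R$ and $s+1\le t\le T$, we obtain
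$$
z_j(t)\ge\frac78|x_j(s)|\,\frac{1-e^{-\delta/\epsilon}}{1+\epsilon^2}\,e^{-\epsilon T}.
$$
Also $z_j(t)\ge Re^{-\epsilon T}$. Hence $z(t)\ge P(t-1)/2$ on $[0,T]$ for small $\epsilon$, and a suitable $w$ reproduces $d$ on $[0,T]$. Set $w=0$ afterwards. By (C1), (3) holds for $d$ on $[0,T)$. Since $T$ is arbitrary, the claim follows.

(2) *An almost worst history.* The zero signal is legal, and $\prod_jP_j(t)\le M^N$ for all legal signals. Choose a legal $d^*$ and a time $T$ at which this product exceeds half of its supremum over all legal signals and times. Put
$$P^*=P(T),\qquad D_i=\Phi_i(P^*/2).$$
Let $\mathcal D$ be the set of signals that equal $d^*$ on $[0,T]$, vanish on $(T,T+1)$, and satisfy $|d_i|\le D_i$ afterwards. These signals are legal. Along them no $P_j$ can exceed $2P_j^*$, because the other factors of the product do not decrease. Consequently
$$
X_j:=\max\Big\{R,\ \sup_{d\in\mathcal D,\ t\ge T}|x_j(t)|\Big\}\le2P_j^*. \tag{5}
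$$

(3) *Inequalities for $X$.* Let $i$ be interior, $d\in\mathcal D$ and $t\ge T$. Replacing $d$ by zero after $t$ keeps it in $\mathcal D$ and does not change $x_i(t)$. Taylor's formula for $x_{i-1}$ then gives
$$s|x_i(t)|\le2X_{i-1}+s^2X_{i+1}/2\qquad(s>0).$$
Taking $s=2\sqrt{X_{i-1}/X_{i+1}}$, and noting that $R^2\le X_{i-1}X_{i+1}$, we get Landau's inequality
$$
X_i^2\le4X_{i-1}X_{i+1}. \tag{6}
$$

Next fix a chain with input $u$, and put $\theta=2n\nu_u$. We claim that, for $i\in\mathcal S$ and $j\le i+1$ in this chain,
$$
D_i\le\theta^{\,i+1-j}X_j. \tag{7}
$$
For $j=i+1$, apply $d_i=D_i$ from time $T+1$ on. Then $\dot x_i\ge D_i-X_{i+1}$ while $x_i$ stays bounded, which proves (7).

For $j\le i$, put $m=i+1-j$ and $\tau=1/(2\nu_u)$. Suppose $D_i\tau^m/m!>X_j$. Take any $d\in\mathcal D$ and $t\ge T+1$. Continue $d$ after $t$ in two ways, with $d_i=\pm D_i$ and all other components zero. If neither continuation caused an event of channel $u$ in $[t,t+\tau)$, the inputs $x_u$ would agree by (C2). The two values of $x_j(t+\tau)$ would then differ by $2D_i\tau^m/m!>2X_j$, contradicting the definition of $X_j$.

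So one continuation forces an event. Repeating this choice $k$ times gives a signal in $\mathcal D$ with at least $k$ events before time $T+1+k\tau$. By (3), $k\le M+\nu_u(T+1)+k/2$, which fails for large $k$. Hence $D_i\le m!(2\nu_u)^mX_j\le\theta^mX_j$.

(4) *Construction of the profile.* Work in each chain separately, numbering its indices from $1$. Put $K=2^{(n+1)^2}$ and
$$
X_j'=2^{j^2}X_j,\qquad X_j''=\min_{k\le j}\theta^{\,j-k}X_k'. \tag{8}
$$
By (6), $X'$ is a profile, and $X\le X'\le KX$. The running minimum of a convex sequence is convex. Applying this to $\log X_j'-j\log\theta$ shows that $X''$ is a profile. Moreover $X_j''\ge R$ and $X_u''\le\theta X_{u-1}''$, while (7) gives $X_{i+1}''\ge D_i$.

Let $Y=X''/(4K)$. By (5), $Y\le X/4\le P^*/2$, so $\Phi_i(Y)\le D_i\le4KY_{i+1}$. Thus $Y$ is the required profile, with $C=4K\ge2n$. ∎

**Remark 2.1.** The uniformity of $M$ in (3) is essential. Slow hidden dynamics can sustain a high event rate for an arbitrarily long time. For each fixed plant, the rate may still drop once the transient has passed, as it does in [1] and in Theorem 2.2.

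### 2.3 Event-Triggered Controller Design

Dividing each $x_j$ by $X_j$ turns a chain into one with ordered, possibly very different, time scales. The next lemma handles all such time scales with one feedback.

**Lemma 2.1.** Let $\ell\ge1$ be an integer and $\sigma\ge1$. There are a linear function $F:\mathbb R^\ell\to\mathbb R$, a radially unbounded $C^1$ function $W:\mathbb R^\ell\to[0,\infty)$ and $c\in(0,1]$ with the following properties.

(a) If $\|y\|\le c$, then $W(y)<1$. If $W(y)\le1$, then $\|y\|\le1$ and $|F(y)|\le1$.

(b) If $W(y)=1$ and $a\in[1,\sigma]^\ell$, then $\sum_ia_iy_i\partial_iW(y)\ge c$.

(c) If $W(y)=1$, $y_{\ell+1}=F(y)$, $0<\omega_1\le\dots\le\omega_\ell$ and $\|\delta\|\le c$, then
$$\sum_i\omega_i(y_{i+1}+\delta_i)\,\partial_iW(y)\le-c\,\omega_1.$$

**Proof:** For positive constants $\lambda_i,p_i,\eta$, define
$$
e_1=y_1,\quad e_{i+1}=y_{i+1}+\lambda_ie_i,\quad F=-\lambda_\ell e_\ell,\quad s_i=(|e_i|-\eta)_+,\quad W=\sum_{i\le\ell}p_is_i^2.
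$$
Then $e_{\ell+1}=s_{\ell+1}=0$. Write $e_i=\sum_{j\le i}c_{ij}y_j$, where $c_{ii}=1$ and $c_{ij}$ depends only on $\lambda_1,\dots,\lambda_{i-1}$. We choose the constants in the order $p_1,\lambda_1,\dots,p_\ell,\lambda_\ell,\eta$.

*Choice of $p_i$.* Let $H_i=\sum_{k\le i}p_ke_k\sum_{j\le k}c_{kj}a_jy_j$. We have
$$\sum_{j\le i}c_{ij}a_jy_j=a_ie_i+\sum_{j<i}c_{ij}(a_j-a_i)y_j.$$
The square of the last sum is at most $B_i\sum_{j<i}e_j^2$, where $B_i$ depends only on $\sigma$ and $\lambda_1,\dots,\lambda_{i-1}$. Therefore
$$H_i\ge H_{i-1}+\frac{p_i}2\Big(e_i^2-B_i\sum_{j<i}e_j^2\Big).$$
By induction, a small $p_i$ makes $H_i$ positive definite in $(e_1,\dots,e_i)$, uniformly in $a$.

*Choice of $\lambda_i$.* The sum in (c) is the derivative of $W$ along $\dot y_i=\omega_i(y_{i+1}+\delta_i)$. Along this system,
$$
\dot e_i=\sum_{j\le i}c_{ij}\omega_j(e_{j+1}-\lambda_je_j+\delta_j)=\omega_i(e_{i+1}-\lambda_ie_i)+E_i.
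$$
Since $\omega_j\le\omega_{j+1}$, we have $|E_i|\le A_i\sum_{j\le i}\omega_j(|e_j|+|\delta_j|)$, where $A_i$ depends only on $\lambda_1,\dots,\lambda_{i-1}$. Suppose $\|\delta\|\le\eta$ and $s_i>0$. Then
$$
\operatorname{sgn}(e_i)\dot e_i\le-\lambda_i\omega_i(s_i+\eta)+\omega_i(s_{i+1}+\eta)+A_i\sum_{j\le i}\omega_j(s_j+2\eta).
$$
If $\lambda_i\ge1+2iA_i$, the terms containing $\eta$ have a nonpositive sum. With $v_i=\sqrt{\omega_i}\,s_i$, the ordering of the $\omega_i$ gives
$$
\tfrac12\dot W\le-Q(v),\qquad Q(v)=\sum_{i\le\ell}p_iv_i\Big(\lambda_iv_i-v_{i+1}-A_i\sum_{j\le i}v_j\Big),\qquad v_{\ell+1}=0.
$$
The leading $i\times i$ block of $Q$ involves no constant chosen after $\lambda_i$, and $\lambda_i$ enters only its last diagonal entry $p_i(\lambda_i-A_i)$. By induction, a large $\lambda_i$ makes this block positive definite. Hence $\dot W\le-c_0\omega_1W$, with $c_0>0$ independent of $\omega$ and $\eta$.

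*Choice of $\eta$.* We have $|\operatorname{sgn}(e_i)s_i-e_i|\le\eta$. The sum in (b) therefore differs from $2H_\ell$ by at most a constant times $\eta\|e\|$. On $\{W=1\}$ we have $\sum_ip_ie_i^2\ge1$, so a small $\eta$ gives (b).

Finally, replace $W(y)$ by $W(Ly)$ with $L$ large. This gives the second part of (a), preserves (b), and preserves (c) for $\|\delta\|\le\eta/L$. A small enough $c$ now satisfies all three statements. ∎

A *path of order $\sigma$* is a $C^1$ family of profiles $X(\rho)$, $\rho>0$, with $1\le\rho X_j'(\rho)/X_j(\rho)\le\sigma$. Here the prime denotes differentiation. It follows that
$$
\lambda X(\rho)\le X(\lambda\rho)\le\lambda^\sigma X(\rho)\qquad(\lambda\ge1). \tag{9}
$$
Put $X(0)=0$. Suppose that continuous nondecreasing functions $\Omega_u:[0,\infty)\to(0,\infty)$ satisfy
$$
X_u(\rho)\le\Omega_u(\rho)X_{u-1}(\rho). \tag{10}
$$

The controller is built separately for each chain. Number its states $1,\dots,\ell$, so that $u=\ell+1$. Take $F,W$ from Lemma 2.1, with one value of $c$ for all $\ell\le n$. For a nonzero state of the chain, define $V_u>0$ by
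$$
W(y)=1,\qquad y_i=x_i/X_i(V_u). \tag{11}
$$
The function $\rho\mapsto W((x_i/X_i(\rho))_i)$ exceeds $1$ for small $\rho$ and is below $1$ for large $\rho$. By (b), its derivative is negative wherever it equals $1$. So $V_u$ is unique, and it is $C^1$ away from zero. Define
$$g_u(x)=X_u(V_u)F(y),$$
with $V_u=g_u=0$ at the zero state. By (a),
$$
|x_i|\le X_i(V_u),\qquad |g_u|\le X_u(V_u),\qquad V_u\le\rho\ \text{ if }|x_i|\le cX_i(\rho)\text{ for all }i\le\ell. \tag{12}
$$
In particular, $V_u$ and $g_u$ are continuous. Differentiating (11) gives
$$
\partial_iV_u=\frac{V_u\,\partial_iW}{X_i(V_u)\sum_ja_jy_j\partial_jW},\qquad a_j=\frac{V_uX_j'(V_u)}{X_j(V_u)}\in[1,\sigma].
$$
By (b) and compactness of $\{W=1\}$, there is $C_1=C_1(n,\sigma)\ge1$ such that
$$
|\partial_ig_u|\le C_1X_u(V_u)/X_i(V_u)\qquad\text{whenever }V_u>0. \tag{13}
$$
Fix the following constants, which depend only on $n$ and $\sigma$:
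$$\mu=2^{-\sigma-1}c,\qquad \epsilon=\mu/4,\qquad h=\frac{\mu\epsilon^\sigma}{8nC_1}.$$

Each channel has its own event times $0=t_0<t_1<\cdots$. On $[t_k,t_{k+1}]$, its actuation error is $r(t)=g_u(x(t))-g_u(x(t_k))$. The controller is
$$
\begin{aligned}
x_u(t)&=g_u(x(t_k)),\qquad t\in[t_k,t_{k+1}),\\
t_{k+1}&=\inf\big\{t>t_k:\ (t-t_k)\,\Omega_u\big(X_u^{-1}(\|r\|_{[t_k,t]}/\mu)\big)\ge h\big\}.
\end{aligned} \tag{14}
$$
This is the triggering law of [1] with $\bar\gamma(s)=s\,\Omega_u(X_u^{-1}(s/\mu))/h$, except that it also fires when the error stays zero. No interval is longer than $h/\Omega_u(0)$. Each channel uses only the states of its own chain.

**Theorem 2.2.** Let a path of order $\sigma$ satisfy (10) and
$$
\Phi_i(X(\rho))\le\mu X_{i+1}(\rho),\qquad i\in\mathcal S,\quad 0<\rho\le\bar\rho. \tag{15}
$$
For every plant in $\mathcal P(\Phi)$, the controller (14) makes the origin stable. Every solution with initial size at most $\mu\min_jX_j(\bar\rho)$ exists for all $t\ge0$, satisfies $|x_j(t)|\le X_j(\bar\rho)$, and converges to zero. Along it, the sampling intervals of channel $u$ are at least $h/\Omega_u(\bar\rho)$ and converge to $h/\Omega_u(0)$.

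**Proof:** Say that $(A_\rho)$ holds at a given time if $V_u\le\rho$ for all $u$ and $|d_i|\le\mu X_{i+1}(\rho)$ for all $i$.

(1) *Actuation error.* Fix a channel, and suppose $(A_\rho)$ holds on $[t_k,t]$, where $t\le t_{k+1}$. By (12), log-convexity and (10), the states of its chain satisfy
$$|\dot x_i|\le2X_{i+1}(\rho)\le2\Omega_u(\rho)X_i(\rho).$$
While $V_u\ge\epsilon\rho$, (9) and (13) give $|\dot g_u|\le2nC_1\epsilon^{-\sigma}\Omega_u(\rho)X_u(\rho)$. While $V_u\le\epsilon\rho$, we have $|g_u|\le\epsilon X_u(\rho)$. Splitting each interval $[t_k,s]$, $s\le t$, at its first and last visits to $\{V_u\le\epsilon\rho\}$, if there are any, yields
$$
\|r\|_{[t_k,t]}\le\big(2\epsilon+2nC_1\epsilon^{-\sigma}\Omega_u(\rho)(t-t_k)\big)X_u(\rho).
$$
If the left side were at least $\mu X_u(\rho)$, then (14) would give $\Omega_u(\rho)(t-t_k)\le h$. The right side would then be at most $\frac34\mu X_u(\rho)$, a contradiction. Hence
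$$
\|r\|_{[t_k,t]}<\mu X_u(\rho). \tag{16}
$$
For $t=t_{k+1}$, (14) and (16) imply $t_{k+1}-t_k\ge h/\Omega_u(\rho)$.

(2) *Decrease.* Suppose in addition that $\rho/2\le V_u\le\rho$. With $\omega_i=X_{i+1}(V_u)/X_i(V_u)$ and $y_{\ell+1}=F(y)$, we have
$$\dot x_i/X_i(V_u)=\omega_i(y_{i+1}+\delta_i).$$
Here $\delta_i=d_i/X_{i+1}(V_u)$ for $i<\ell$, and $\delta_\ell=(d_\ell-r)/X_u(V_u)$. The $\omega_i$ are ordered, and $\|\delta\|\le2^{\sigma+1}\mu=c$ by (9) and (16). Differentiating (11) and using Lemma 2.1(c) gives
$$\frac{\dot V_u}{V_u}\sum_ia_iy_i\partial_iW\le-c\,\omega_1.$$
The sum is positive and bounded. Thus $\dot V_u$ is at most a negative constant, depending on $\rho$, almost everywhere on this range.

(3) *Boundedness and stability.* Let $R\le\mu\min_jX_j(\bar\rho)$ be the initial size. By (9) and (12), $V_u\le\bar\rho/2$ at time $0$. As long as all $V_u$ remain at most $\bar\rho$, we have $|x_j|\le X_j(\bar\rho)$ for all $j$, including the inputs. Then (2) and (15) give
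$$|d_i|\le\max\{R,\Phi_i(X(\bar\rho))\}\le\mu X_{i+1}(\bar\rho).$$
So $(A_{\bar\rho})$ holds, and step (2) keeps every $V_u$ at most $\bar\rho/2$. By continuity this remains true on the whole interval of existence.

The state $z$ is bounded by ISS, and step (1) gives the lower bound on the sampling intervals. The solution therefore exists for all $t\ge0$. Applying the same argument with arbitrarily small $\bar\rho$, and using ISS for $z$, proves stability.

(4) *Convergence.* Let $\rho^*=\limsup_{t\to\infty}\max_uV_u\le\bar\rho/2$. Suppose $\rho^*>0$, and put $\rho=3\rho^*/2$. Eventually all $V_u\le\rho$. Since the sampling intervals are bounded, eventually $|x_j|\le X_j(\rho)$ for all $j$. Restart (2) at such a time. Its term $b$ tends to zero, so $(A_\rho)$ eventually holds.

From the next event of each channel on, steps (1) and (2) apply. They give $V_u\le\rho/2<\rho^*$ for all large times, a contradiction. Hence $x\to0$, and $z\to0$ by ISS. Finally $r\to0$, so the intervals in (14) converge to $h/\Omega_u(0)$. ∎

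### 2.4 The Minimal Event Rate

Call a gain *star-shaped* if $\Phi_i(\lambda X)\le\lambda\Phi_i(X)$ for $0\le\lambda\le1$. Every convex gain has this property, however fast it grows.

**Corollary 2.1.** There is a constant $C$, depending only on $n$, such that for every star-shaped gain and every $R>0$,
$$
C^{-1}\,\Gamma(\Phi/C,R/C)\ \le\ \nu^*(\Phi,R)\ \le\ C\,\Gamma(C\Phi,CR). \tag{17}
$$
Moreover, if a profile certifies $(C\Phi,CR,\nu)$, then a decentralized linear feedback with sampling periods $1/(C\nu_u)$ asymptotically stabilizes every plant in $\mathcal P(\Phi)$ from all initial states of size at most $R$.

**Proof:** Take $\sigma=1$, and let $C$ exceed $1/\mu$, $1/h$ and the constant of Theorem 2.1. That theorem gives the left inequality.

Let $\bar X$ certify $(C\Phi,CR,\nu)$. Apply Theorem 2.2 with $X(\rho)=\rho\bar X$, $\bar\rho=1$ and $\Omega_u\equiv Ch\nu_u$. Condition (15) holds because $\Phi$ is star-shaped. The feedback $g_u=\bar X_uF((x_i/\bar X_i)_i)$ is linear, and (14) has period $1/(C\nu_u)$. The bounds in Theorem 2.2 do not depend on the plant, so (3) holds with rates $C\nu$. ∎

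**Remark 2.2.** Suppose any controller achieves $(C^2R,\nu)$ for the star-shaped gain $C^2\Phi$. Then linear, decentralized, periodic control at rates $C^2\nu$ stabilizes $\mathcal P(\Phi)$ from size $R$. In this worst-case sense, event triggering, model-based holds, adaptation and centralization together are worth only constant factors when $R$ is known. The next theorem shows that, for polynomial gains, event triggering achieves the optimal order without knowing $R$.

A gain is *polynomial* if each $\Phi_i$ is a finite, possibly empty, sum of terms $c_{i\alpha}X^\alpha$. Here $c_{i\alpha}>0$, and $\alpha$ ranges over a set $\mathcal E_i$ of nonzero multi-indices. Polynomial gains are star-shaped. A *weight* is a vector $a\in\mathbb R^N$ such that
$$
a_j\ge1,\qquad 2a_i\le a_{i-1}+a_{i+1}\ \ (i\text{ interior}),\qquad \langle\alpha,a\rangle\le a_{i+1}\ \ (i\in\mathcal S,\ \alpha\in\mathcal E_i). \tag{18}
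$$
It is *strict* if all inequalities in the last group are strict. Put
$$
\kappa_u(a)=(a_u-a_{u-1})_+,\qquad \kappa=\min_{a}\max_{u}\kappa_u(a), \tag{19}
$$
where the minimum is over all weights. This is a linear program that involves only the exponents of $\Phi$.

**Theorem 2.3.** Let $\Phi$ be a polynomial gain that admits a strict weight.

(i) For every weight $a$, one controller of the form (14) globally asymptotically stabilizes every plant in $\mathcal P(\Phi)$. There is $c_1>0$ such that, for all $R>0$ and all initial states of size at most $R$, the sampling intervals of channel $u$ are at least $c_1(1+R)^{-\kappa_u(a)}$. They converge to a positive constant independent of the plant and the initial state.

(ii) There is $c_2>0$ such that, whenever $R>1$ and $(R,\nu)$ is achievable, some weight $a$ satisfies $\nu_u\ge c_2R^{\kappa_u(a)}$ for all $u$.

In particular,
$$\nu^*(\Phi,R)\asymp R^\kappa\qquad(R>1).$$
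If instead the polynomial gain $\Phi$ admits no strict weight, then $\nu^*(L\Phi,R)=\infty$ for all sufficiently large $L$ and $R$.

**Proof:** Scale a strict weight $\bar a$ so that $\langle\alpha,\bar a\rangle\le\bar a_{i+1}-1$ for all $\alpha\in\mathcal E_i$.

(i) Put $\sigma=\max_ja_j$ and $\Lambda=\mu^{-1}\max\{1,\max_i\Phi_i(1,\dots,1)\}$. Define
$$
X_j(\rho)=\Lambda^{\bar a_j}\rho(1+\rho)^{a_j-1},\qquad \Omega_u(\rho)=\Lambda^{\bar a_u-\bar a_{u-1}}(1+\rho)^{\kappa_u(a)}.
$$
This is a path of order $\sigma$ that satisfies (10). For $\alpha\in\mathcal E_i$, the total degree $|\alpha|$ is at least $1$, so
$$
X(\rho)^\alpha=\Lambda^{\langle\alpha,\bar a\rangle}\Big(\frac{\rho}{1+\rho}\Big)^{|\alpha|}(1+\rho)^{\langle\alpha,a\rangle}\le\Lambda^{-1}X_{i+1}(\rho).
$$
Thus (15) holds for every $\rho>0$. Since $\mu X_j(\rho)\ge\rho$, Theorem 2.2 applies with $\bar\rho=R$. The controller does not depend on $R$.

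(ii) By Theorem 2.1, a profile $X$ certifies $(\Phi/C,R/C,C\nu)$. Let $\lambda$ be the largest of $\log C$ and the numbers $\log(C/c_{i\alpha})$. Set
$$a_j=\frac{\log X_j+\lambda\bar a_j}{\log R}.$$
This vector is convex along each chain. The inequalities $X_j\ge R/C$ and $c_{i\alpha}X^\alpha\le CX_{i+1}$ give the other conditions in (18). Furthermore,
$$R^{a_u-a_{u-1}}\le Ce^{\lambda(\bar a_u-\bar a_{u-1})}\nu_u.$$
Together with $\nu_u\ge1$, this proves (ii). The order of $\nu^*$ follows from (i) and (ii), because the bounds of Theorem 2.2 are uniform over $\mathcal P(\Phi)$.

For the last assertion, take $R\ge eC$ and $L$ with $Lc_{i\alpha}>C$ for all coefficients. If some rate were achievable for $L\Phi$, Theorem 2.1 would give a profile with $X_j\ge e$ and $X^\alpha<X_{i+1}$ for $\alpha\in\mathcal E_i$. Then $(\log X_j)_j$ would be a strict weight. ∎

**Remark 2.3.** The existence of a strict weight is easy to test. Draw an arrow $j\to i+1$ when $\Phi_i$ depends on $X_j$. Repeatedly delete an index that lies at an end of what remains of its chain and has no arrow to a remaining index, itself included. A strict weight exists exactly when all indices can be deleted in this way.

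Indeed, a strict weight attains its maximum over the remaining indices at an end, and that end can be deleted. Conversely, give the $k$th deleted index the weight $B^{N-k}$, where $B\ge2$ exceeds all degrees. The two ends correspond to backstepping and forwarding, and patterns of this kind are familiar from [20,21].

## 3 Lower-Triangular Systems

Consider one chain, with states $x_1,\dots,x_n$ and input $x_{n+1}$. A gain is *lower-triangular* if $\Phi_i$ depends only on $X_1,\dots,X_i$. This is the structure studied in [1], with the constant control coefficients scaled to one.

### 3.1 A Lower Bound for a Single Plant

Theorem 2.1 uses a family of plants with long memory. For the shortest interval of a zero-order hold, one memoryless plant is enough. Let the functions $\varphi_{ij}$ be continuous, nondecreasing and zero at zero. Consider
$$
\dot x_i=x_{i+1}+w_i(t)\sum_{j\le i}\varphi_{ij}(|x_j|),\qquad |w_i(t)|\le1,\quad i=1,\dots,n. \tag{20}
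$$
This plant belongs to $\mathcal P(\Phi)$ with $\Phi_i(X)=\sum_{j\le i}\varphi_{ij}(X_j)$.

**Theorem 3.1.** Let $R>0$, $0<\tau\le1$ and $x_1(0)=\dots=x_n(0)=R$. Suppose a controller for (20) holds its input constant between events. Suppose also that, for every measurable $w$, its events are at least $\tau$ apart and $|x_i(t)|\le M$ for all $t\ge0$ and $i\le n$. Then a profile $Y$ with $Y_1,\dots,Y_n\le M$ certifies $(\Phi/C,R/C,C/\tau)$, where $C$ depends only on $n$.

**Proof:** Let $\mathcal D$ be the set of signals $d$ that occur in the closed loop. By (C1), a signal stays in $\mathcal D$ if it is replaced by zero after any time. Put
$$X_j=\max\Big\{R,\ \sup_{d\in\mathcal D,\ t\ge0}|x_j(t)|\Big\},\qquad j=1,\dots,n+1.$$
For $j\le n$, the supremum itself lies in $[R,M]$.

(1) *The input.* Switch $d$ off immediately after an event. The new input value is held for at least $\tau$, while $|x_n|\le X_n$. Letting the switching time approach the event, and using $R\le X_n$, gives
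$$
X_{n+1}\le2X_n/\tau. \tag{21}
$$
In particular, $X_{n+1}$ is finite. The proof of (6) now applies unchanged. Hence $X'$ in (8) is a profile with $X\le X'\le KX$.

(2) *The gains.* Fix $j\le i$, and put $m=i+1-j$ and $D=\varphi_{ij}(X_j/2)$. We claim that
$$
D\le m!(10K)^mX_{i+1}. \tag{22}
$$
Suppose not. Put $T=(m!X_j/D)^{1/m}$ and $\eta=(m!X_{i+1}/D)^{1/m}$, so that $\eta<1/(10K)$. Log-convexity of $X'$ gives $X_{j+k}\le KX_j^{1-k/m}X_{i+1}^{k/m}$ for $1\le k\le m$. Therefore
$$
\sum_{k=1}^mX_{j+k}\frac{T^k}{k!}\le KX_j(e^\eta-1)\le\frac{X_j}5. \tag{23}
$$

Choose $d\in\mathcal D$ and a time $s_0$ with $|x_j(s_0)|\ge3X_j/4$. Assume $x_j(s_0)>0$, since the other case only reverses signs. After $s_0$, apply $d_i=D$ and set the other components to zero. Switch $d_i$ off at the first time $s_1$ at which $x_j=X_j/2$, or at $s_1=s_0+T$ if this comes first. The resulting signal belongs to $\mathcal D$, because $x_j\ge X_j/2$ while $d_i=D$.

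On $[s_0,s_1]$ we have $x_j^{(k)}=x_{j+k}$ for $k<m$, and $x_j^{(m)}=x_{i+1}+D$ almost everywhere. Taylor's formula and (23) give
$$
x_j(s_0+s)\ge\Big(\frac34-\frac15\Big)X_j+\frac{Ds^m}{m!},\qquad 0\le s\le s_1-s_0.
$$
The right side exceeds $X_j/2$, so $s_1=s_0+T$. At $s=T$ it exceeds $X_j$, which contradicts the definition of $X_j$. This proves (22).

(3) *The profile.* Let $Y=X'/(2K)$, so that $X/(2K)\le Y\le X/2$. By (21) and (22),
$$
Y_j\ge\frac R{2K},\qquad \Phi_i(Y)\le2Kn\,n!\,(10K)^nY_{i+1},\qquad Y_{n+1}\le\frac{2K}\tau Y_n.
$$
Thus $Y$ has the required properties. ∎

**Remark 3.1.** The profile in Theorem 3.1 satisfies
$$\varphi_{ij}(Y_j)\le C(C/\tau)^nY_j,\qquad R/C\le Y_j\le M.$$
If one $\tau$ works for arbitrarily large $R$, it follows that $\liminf_{s\to\infty}\varphi_{ij}(s)/s<\infty$. If one $\tau$ works with $M\to0$ as $R\to0$, then $\liminf_{s\to0^+}\varphi_{ij}(s)/s<\infty$. So linear growth conditions as in [7], and locally linear gain conditions as in [1], cannot simply be dropped, whatever feedback is used.

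### 3.2 Explicit Rates

**Corollary 3.1.** Every lower-triangular polynomial gain admits a strict weight, so $\nu^*(\Phi,R)\asymp R^\kappa$ for $R>1$. For the plant (20) with a polynomial gain and $R>1$, the supremum of the values $\tau$ possible in Theorem 3.1 is of exact order $R^{-\kappa}$. The exponent takes the following values.

(a) If every $\Phi_i$ has degree $p$ and contains the term $X_i^p$, then $\kappa=(p-1)p^{n-1}$.

(b) If every $\Phi_i$ depends only on $X_1$ and has degree $p_i\ge1$, then $\kappa=\max_i(p_i-1)/i$.

(c) If $n\ge2$, $\Phi_1=X_1^2$, $\Phi_n=X_n^2$ and all other gains vanish, then $\kappa=n$.

**Proof:** If $p$ bounds all degrees, then $a_j=(p+1)^j$ is a strict weight. Theorem 2.3 gives the order of $\nu^*$ and a zero-order-hold controller with intervals at least of order $R^{-\kappa}$. The proof of Theorem 2.3(ii) uses only a certifying profile, so Theorem 3.1 gives the matching bound on $\tau$.

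In case (a), every weight satisfies $a_{i+1}\ge pa_i$. Hence $a_{n+1}-a_n\ge(p-1)p^{n-1}$, with equality for $a_j=p^{j-1}$.

In case (b), convexity gives $p_i-1\le a_{i+1}-a_1\le i(a_{n+1}-a_n)$. The bound is attained by $a_j=1+(j-1)\max_i(p_i-1)/i$.

In case (c), $a_2-a_1\ge1$. Convexity gives $a_n\ge n$, so $a_{n+1}-a_n\ge n$. Equality holds for $a=(1,2,\dots,n,2n)$. ∎

Case (c) shows the effect of Landau's inequality. Each integrator between the two nonlinearities costs one more power of $R$, although it carries no uncertainty.

**Remark 3.2.** Faster growth is covered by (17). Let $\Phi_i(X)=\varphi(X_i)$, where $\varphi(s)/s$ is nondecreasing and $\varphi(R)\ge R$. Write $\varphi^{\circ k}$ for the $k$th iterate. Any certifying profile has $X_j\ge\varphi^{\circ(j-1)}(R)$ and $X_{n+1}/X_n\ge\varphi(X_n)/X_n$, and the iterates themselves form a profile. Hence
$$\Gamma(\Phi,R)=\varphi^{\circ n}(R)\big/\varphi^{\circ(n-1)}(R).$$
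For exponential gains, the minimal rate thus grows like a tower of $n$ exponentials.

## 4 Examples

**Example 4.1.** The system simulated in [1] is, with its input scaled by $3$,
$$
\dot z_1=-z_1^3,\quad \dot z_2=-z_2+x_1,\quad \dot x_1=x_2+w_1z_1,\quad \dot x_2=x_3-w_2x_1x_2+x_1,
$$
where $w_1,w_2\in[0,1]$. It satisfies Assumption 2.1 with $\Phi_1=0$, $\Phi_2=X_1X_2+X_1$ and $\beta(s,t)=s/\sqrt{1+2s^2t}$. The constraint $a_3\ge a_1+a_2$ gives $\kappa=1$, attained by $a=(1,1,2)$. Theorem 2.3 yields global asymptotic stability with intervals at least $c_1/(1+R)$. No controller guarantees a better order for all plants with these gains.

The design in [1] uses a cubic feedback and a function $\bar\gamma$ of degree five. From $z=0$ and $(x_1,x_2)=(0,R)$, its actuation error is of order $R^5t$ for $t\ll R^{-2}$. Its first event occurs when $t(R^5t)^4\asymp1$, that is, at $t\asymp R^{-4}$. This comparison concerns the order for large $R$, and our constants have not been optimized.

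**Example 4.2.** Take the non-triangular chain with $n=3$, $\Phi_1=X_3^2$, $\Phi_2=0$ and $\Phi_3=X_1^2$. The weight $(5,3,1,11)$ is strict. Every weight satisfies
$$a_2\ge2a_3,\qquad a_1\ge2a_2-a_3\ge3a_3,\qquad a_4\ge2a_1\ge6a_3.$$
Hence $\kappa=5$, attained by $(3,2,1,6)$. If the term $X_1^2$ is moved from $\Phi_3$ to $\Phi_2$, a weight would need $a_3\ge2a_1\ge6a_3$. For large coefficients and initial states, no event rate then suffices.

**Example 4.3.** Take two scalar loops $\dot x_1=x_2+d_1$ and $\dot x_3=x_4+d_3$, with $\Phi_1=X_3^2$ and $\Phi_3=X_1^2$. Every weight satisfies $2\kappa_2+\kappa_4\ge3$ and $\kappa_2+2\kappa_4\ge3$. The weight $(1,2,1,2)$ gives both channels a rate of order $R$. The weight $(2,2,1,4)$ lets channel $2$ run at one fixed period for all initial states. Channel $4$ then needs a rate of order $R^3$, and this order is optimal.

## 5 Conclusion

For integrator chains with ISS uncertainties of known star-shaped gain, log-convex profiles determine the worst-case event rate up to constants that depend only on the chain length. For polynomial gains with a strict weight, the rate has exact order $R^\kappa$. One static feedback, triggered by the supremum norm of its actuation error, attains this order for every initial size.

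Some questions remain open. The constants are not sharp, and global optimality for all $R$ at once was established only for polynomial gains. The lower bound for a single memoryless plant covers lower-triangular sums of one-variable gains, so products of states and non-triangular couplings would need further arguments.
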